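# Unrolled Variational Filters: Polynomial-Time Learning of Reversible Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of learning a hidden Markov model (HMM) in total variation from independent trajectories. The general problem is as hard as learning noisy parities, and known polynomial-time algorithms rely on well-conditioned parameters or on adaptive queries. We show that neither is needed when the hidden chain is stationary and reversible. Every such model with $k$ states, $q$ symbols and length $n$ can be learned to error $\varepsilon$ in time $\mathrm{poly}(k,q,n,1/\varepsilon)$. There is no condition on rank, separation, mixing time or stationary probabilities. The state space may even be infinite, with $k$ replaced by the sum of the squared eigenvalues of the transition operator. Dropping either stationarity or reversibility restores the hardness.

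The learner is a deep network obtained by unrolling a variational approximation of the Bayes filter. Time reversal lets us estimate its weights, and its residuals reveal the features that it lacks. The same algorithm learns observable HMMs with arbitrary transitions, and it learns every low-rank distribution from non-adaptive pairs of completions.

## 1 Introduction

Hidden Markov models are among the most widely used models of sequential data [Rab89]. In the physical sciences, the hidden process is often a system at thermal equilibrium, such as an ion channel or a protein, seen through a coarse measurement [CH81, NWPP13]. The hidden chain is then stationary and reversible.

Given independent trajectories from the output law $P$ of an HMM on $\Sigma^n$, a learner must produce a distribution close to $P$ that can be evaluated and sampled [KMR+94]. Polynomially many trajectories suffice. The obstacle is computation, because HMMs can encode noisy parities [KMR+94, MR06]. Earlier work avoids this obstacle in two ways.

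- **Non-degeneracy.** Spectral and tensor methods learn HMMs whose transition and emission matrices are well conditioned [MR06, HKZ12]. Extensions to models with more states than symbols use genericity, sparsity or random perturbations [HGKD16, SKLV17, BCPV19].
- **Queries.** If the learner may choose prefixes and ask for their continuations, then every HMM is learnable [LM25], following [MKKZ23].

It has remained open which HMMs can be learned from ordinary samples once non-degeneracy is given up; [SKLV17] investigates this boundary. To our knowledge, no polynomial-time algorithm was known for reversible models, even for a random walk on an undirected graph whose vertices are labeled by bits. This paper settles the reversible case.

**A variational view of the filter.** We build on an idea of Mei and Wu [MW23]. They approximate the denoiser of a graphical model by the minimizer of a variational objective, unroll the minimization into a deep network, and turn the denoising error into a sampling guarantee. Their networks are fitted by empirical risk minimization, and their bounds concern sample size.

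When symbols are revealed one at a time, the Bayes filter plays the part of the denoiser. It is computed by a linear recursion on messages indexed by words,
$$
u(ya)=T_a\,u(y),\qquad P(y)=\langle \omega,u(y)\rangle. \tag{Filter}
$$
In a degenerate model, the data determine $T_a$ only in some directions. If we run (Filter) with truncated estimates, each step can multiply the error. We therefore minimize a variational objective, which asks for a whole trajectory of bounded messages that nearly obeys (Filter). Its errors are propagated by the *true* operators, which are stable. Unrolling the minimization gives a network with one layer per symbol.

Two facts let us fit this network in polynomial time. First, in a reversible model the past and the future are independent copies of each other given the present state. Inner products of messages are therefore observable:
$$
\langle u(z),u(z')\rangle=\mathbb P\big[(X_1,\dots,X_t)=z,\ (X_{2t+1},\dots,X_{t+2})=z'\big]. \tag{Reflection}
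$$
Second, if the objective is large on the network's own samples, then its residuals define a new feature of the past. This can happen only polynomially many times.

**Our contributions.** We give a polynomial-time learner for stable models whose messages are nearly low-dimensional and have observable inner products (Theorem 1). We deduce that all stationary reversible HMMs are learnable (Theorem 2), and we show that both hypotheses are needed (Proposition 1). We then treat observable HMMs with arbitrary transitions (Theorem 3). Finally, we replace the adaptive queries of [LM25] by passive pairs of completions (Theorem 4).

## 2 Preliminaries: the learning scheme

Let $q=|\Sigma|$. For $y\in\Sigma^t$, we write $P(y)$ for the probability that a sample begins with $y$. We use $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for Hilbert space and operator norms. Running time counts arithmetic operations on reals. Eigendecompositions and draws from explicit finite distributions are treated as polynomial-time primitives.

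**Operator models.** An *operator model* for $P$ consists of real Hilbert spaces $\mathcal H_0,\dots,\mathcal H_n$, operators $T_{t,a}:\mathcal H_{t-1}\to\mathcal H_t$, and vectors $u(\emptyset)\in\mathcal H_0$ and $\omega_t\in\mathcal H_t$, such that
$$
u(y):=T_{t,y_t}\cdots T_{1,y_1}u(\emptyset)\quad\text{satisfies}\quad P(y)=\langle\omega_t,u(y)\rangle\qquad(y\in\Sigma^t).
$$
The learner does not know these objects. We take each $\mathcal H_t$ to be infinite-dimensional, by adding an orthogonal summand on which the operators vanish.

A *pair sample* of length $t$ is a random triple $(Z,Z',\xi)\in\Sigma^t\times\Sigma^t\times[0,1]$ with
$$
\mathbb E\big[\xi\,1\{Z=z,Z'=z'\}\big]=\langle u(z),u(z')\rangle\quad\text{for all }z,z'. \tag{Pair}
$$

**Tests and coordinates.** A *test* of length $t$ is a randomized algorithm that maps $z\in\Sigma^t$ to a number in $[-1,1]$. We write $\varphi(z)$ for its mean output and define
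$$
[\varphi]=\sum_{z}\varphi(z)u(z)\in\mathcal H_t .
$$
By (Pair), $\langle[\varphi],[\psi]\rangle=\mathbb E[\xi\varphi(Z)\psi(Z')]$. In particular, $\|[\varphi]\|\le1$. The *extension* of $\varphi$ by a symbol $a$ is the test $za'\mapsto\varphi(z)1\{a'=a\}$. Its vector is $T_{t+1,a}[\varphi]$.

A list of $r$ tests defines an operator $H:\mathbb R^r\to\mathcal H_t$ with columns $[\varphi_j]$. A matrix $\hat H\in\mathbb R^{r\times r}$ gives *$\eta$-coordinates* for the list if $\|H-U\hat H\|\le\eta$ for some linear isometry $U:\mathbb R^r\to\mathcal H_t$. Lemma 2 computes coordinates from pair samples.

**The network.** The algorithm keeps a list $\Phi_t$ of tests for each length $t$. The list $\Phi_0$ contains only the constant test $1$. Let $F_t$ be the operator of $\Phi_t$, and put
$$
B_{t,a}=T_{t,a}F_{t-1},\qquad h_{t,a}=B_{t,a}^*\omega_t=\mathbb E_P\big[\Phi_{t-1}(X_{<t})1\{X_t=a\}\big].
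$$
The weights of the network are estimates $\hat F_t,\hat B_{t,a},\hat h_{t,a}$ of these quantities.

The weights define a distribution $Q$ on $\Sigma^n$ by induction on the length. Let $y\in\Sigma^m$, and suppose that $p_t=Q(y_t\mid y_{<t})$ is defined for $t\le m$. With $b_0=1$, set
$$
J(y)=\min_{b_1,\dots,b_m}\sum_{t=1}^m\big(|e_t|^2+\lambda^2|b_t|^2\big),\qquad e_t=p_t\hat F_tb_t-\hat B_{t,y_t}b_{t-1}. \tag{VI}
$$
Let $b(y)$ be the last block $b_m$ of the unique minimizer, with $b(\emptyset)=1$ and $J(\emptyset)=0$. For $m<n$, define
$$
Q(a\mid y)\ \propto\ \max\big\{\langle\hat h_{m+1,a},b(y)\rangle,\ \lambda^2\big\}. \tag{Output}
$$
Thus $Q$ has full support. It can be evaluated, or sampled given any prefix, by solving $n$ least-squares problems.

Eliminating $b_1,b_2,\dots$ in order unrolls (VI) into Kalman filter steps [Kal60]. With $C_0=0$ and $\hat B=\hat B_{t,y_t}$, layer $t$ computes
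$$
\Lambda_t=(I+\hat BC_{t-1}\hat B^{\mathsf T})^{-1},\quad C_t=(\lambda^2I+p_t^2\hat F_t^{\mathsf T}\Lambda_t\hat F_t)^{-1},\quad b(y_{\le t})=p_tC_t\hat F_t^{\mathsf T}\Lambda_t\hat B\,b(y_{<t}).
$$
The proofs use the variational form.

**Residual tests.** For $y\in\Sigma^n$, let $e_t^{(m)}$ be the optimal residual in (VI) for the prefix $y_{\le m}$, with $e_t^{(m)}=0$ for $t>m$. Put $\bar e_t(y)=\frac1n\sum_{m=1}^ne_t^{(m)}$. On input $z\in\Sigma^t$, the procedure $\Psi_t$ draws $Y\sim Q(\cdot\mid Y_{\le t}=z)$ and returns
$$
\tfrac12\Big(p_t\,\bar e_t(Y),\ \big(1\{Y_{t+1}=a\}\,\bar e_{t+1}(Y)\big)_{a\in\Sigma}\Big). \tag{Residual}
$$
Terms with index $n+1$ are omitted, here and below. We write $\Psi_t(z)$ for the mean output. By (2) in Appendix B, the output has norm at most $1$, so $\langle w,\Psi_t\rangle$ is a test for each unit vector $w$.

> **Algorithm 1: Fitting the variational filter**
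>
> **Input:** samples from $P$, pair samples, and parameters $K\ge1$ and $\delta\in(0,1)$.
>
> Set $\lambda=(\delta^3/(30nK^3))^6$ and $r_\star=\lceil100K^4\lambda^{-6}\rceil$. Set $\Phi_t=(1)$ for all $t$. Repeat the following at most $nr_\star+1$ times, using fresh data for every estimate.
>
> 1. For each $t\in[n]$, compute $\lambda^2$-coordinates for the list formed by $\Phi_t$ and all extensions of $\Phi_{t-1}$. Call the column blocks $\hat F_t$ and $\hat B_{t,a}$. Estimate each $h_{t,a}$ to Euclidean error $\lambda^2$. These weights define $Q$ and $\Psi_1,\dots,\Psi_n$.
> 2. For each $t\in[n]$, compute $\lambda^2$-coordinates $(\tilde F_t,\tilde N_t)$ for the list formed by $\Phi_t$ and the entries of $\Psi_t$. Find the top singular value $s_t$, and a corresponding unit right singular vector $w_t$, of $(\tilde F_t\tilde F_t^{\mathsf T}+\lambda^2I)^{-1/2}\tilde N_t$.
> 3. If all $s_t\le2$, **return** the network and the lists. Otherwise append $\langle w_t,\Psi_t\rangle$ to $\Phi_t$ for each $t$ with $s_t>2$.

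A new test stores the weights of the round that created it. Running it never calls an earlier test.

## 3 Learning reversible hidden Markov models

Let $\pi$ be a probability measure on a state space $\mathcal S$. Let $\kappa(s,s')=\kappa(s',s)\ge0$ satisfy $\int\kappa(s,s')\pi(ds')=1$. A *stationary reversible HMM* is given by
$$
S_1\sim\pi,\qquad \mathbb P(S_{t+1}\in ds'\mid S_t=s)=\kappa(s,s')\pi(ds'),\qquad\mathbb P(X_t=a\mid S_t=s)=o_a(s), \tag{HMM}
$$
where the symbols are independent given the hidden path. The transition operator $A$ on $L^2(\pi)$ has kernel $\kappa$ and is self-adjoint. We measure the size of the model by
$$
\mathrm{Tr}(A^2)=\iint\kappa^2\,d\pi\,d\pi .
$$
Every reversible chain on $k$ states has this form. It satisfies $\mathrm{Tr}(A^2)\le k$, since its eigenvalues lie in $[-1,1]$.

The analysis of Algorithm 1 uses three properties of the model.

**Assumption 1.** The law $P$ has an operator model satisfying the following, for a known $K\ge1$.

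1. *Stability.* We have $\|u(\emptyset)\|\le1$ and $\|\omega_t\|\le K$. For all $0\le s<t\le n$,
$$\sum_{x_{s+1},\dots,x_t}\|T_{t,x_t}\cdots T_{s+1,x_{s+1}}\|\le K.$$
2. *Approximate dimension.* For each $t\in[n]$ and $\alpha\in(0,1]$, some subspace $V\subseteq\mathcal H_t$ of dimension at most $(K/\alpha)^2$ satisfies $\sum_{y\in\Sigma^t}\mathrm{dist}(u(y),V)\le\alpha$.
3. *Access.* The learner can draw samples from $P$ and pair samples of each length $t\in[n]$.

Call a word $y$ *good* if $J(y)\le\delta^2$ for the returned network.

**Theorem 1.** *Let Assumption 1 hold and let $\zeta\in(0,1)$. Algorithm 1 can be run with $\mathrm{poly}(n,q,K,1/\delta,\log(1/\zeta))$ samples and time so that, with probability at least $1-\zeta$, it returns a network with these properties:*

*(a) $Q(\text{some prefix is not good})\le n\delta$.*

*(b) For every $m\le n$, $\ \sum_{y\in\Sigma^m\text{ good}}\|Q(y)F_mb(y)-u(y)\|\le5nqK\delta$.*

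*(c) $\mathrm{TV}(P,Q)\le9n^2qK^3\delta$.*

For a reversible model, (Reflection) supplies pair samples up to half the length of a trajectory. Part (b) lets us join the two halves, and this gives our main result.

**Theorem 2.** *Let $P$ be the law of $(X_1,\dots,X_n)$ in a stationary reversible HMM with $\mathrm{Tr}(A^2)\le k$. Given $k$ and $\varepsilon,\zeta\in(0,1/2)$, there is an algorithm that uses*
$$\mathrm{poly}(k,q,n,1/\varepsilon,\log(1/\zeta))$$
*independent samples from $P$ and time, and outputs a function $f:\Sigma^n\to[0,\infty)$. With probability at least $1-\zeta$:*

- *$\|f-P\|_1\le\varepsilon$, and $f$ can be evaluated in polynomial time;*
- *$\hat P=f/\|f\|_1$ satisfies $\mathrm{TV}(P,\hat P)\le\varepsilon$, and it can be sampled exactly in expected polynomial time.*

Section 3.3 outlines the argument, and Appendix B contains the proofs.

### 3.1 Verifying the assumption, and examples

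**Lemma 1.** *A stationary reversible HMM with $\mathrm{Tr}(A^2)\le k$ satisfies parts 1 and 2 of Assumption 1 with $K=qk$. One trajectory of length $2t+1$ yields a pair sample of length $t$.*

**Labeled graphs.** Theorem 2 applies to the stationary random walk on any weighted undirected graph with $k$ vertices and arbitrary noisy labels. For an unweighted graph with $N$ vertices and minimum degree $d$, one may take $k=N/d$. This is compatible with the lower bound of [SKLV17] for random regular graphs, which concerns recovery of the parameters.

**Mixtures of chains.** The hidden chain may be reducible. A mixture of $j$ stationary reversible Markov chains on $\Sigma$ is covered with $k=jq$. No rank, mixing or separation condition of the kind used in [GKV16, KTT23] is required.

**Hidden graphical models.** Let the hidden process be stationary continuous-time Glauber dynamics on $\{\pm1\}^d$, observed at time intervals $\tau$. Suppose that at most $k_0$ eigenvalues of minus the generator lie below $g$. If $\tau\ge d/g$, then $\mathrm{Tr}(A^2)\le k_0+2^de^{-2d}\le k_0+1$. The cost of learning is then governed by the number of slow modes, although there are $2^d$ states.

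### 3.2 Discussions

**Both hypotheses are needed.** Models that are only stationary, or only reversible, can simulate all HMMs.

**Proposition 1.** *Let $P$ be the law of a time-inhomogeneous HMM with $k$ states and length $n\ge2$.*

*(a) There is a stationary HMM with $nk$ states and alphabet $[n]\times\Sigma$ that gives probability $P(x)/n$ to each word $((1,x_1),\dots,(n,x_n))$. A trajectory of length $n$ can be simulated from two samples of $P$.*

*(b) There is an HMM with at most $nk$ states and reversible transitions, started out of equilibrium, whose law is within $n2^{-n}$ of $P$ in total variation.*

A uniform bit string followed by a noisy parity is a time-inhomogeneous HMM with four states [MR06]. An accurate evaluator predicts the parity by comparing the two possible last symbols. Hence Theorem 2 without either hypothesis would give a polynomial-time algorithm for learning parity with noise.

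**The form of the guarantee.** The learner is improper: its output is not an HMM, and it does not recover hidden states. The degree of the polynomial is an absolute constant. It is large, and we have not tried to reduce it.

### 3.3 Proof outline of Theorem 1

Let $\Gamma_t=F_tF_t^*+\lambda^2I$. Call a test $\varphi$ *novel* if $\|\Gamma_t^{-1/2}[\varphi]\|>1$. Every appended test is novel and so doubles a determinant. The approximate dimension bound limits this determinant, and the algorithm stops after polynomially many rounds.

The main step shows that $J$ is small when the algorithm stops. Least-squares duality gives vectors $g_t(y)$ that are nearly orthogonal to the current tests and satisfy
$$
\frac1n\sum_mJ(y_{\le m})\approx-\sum_t\frac{\langle g_t(y),u(y_{\le t})\rangle}{Q(y_{\le t})}.
$$
This holds for every word, however inaccurate $Q$ is. Averaging over $y\sim Q$ cancels the denominators. What remains is a sum of traces involving the residual tests, and these traces are small unless a residual test is novel.

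Finally, small $J$ means that the fitted messages nearly obey the true recursion. By stability, their errors add over the $n$ steps. Neither this step nor the previous one assumes that $Q$ is already close to $P$, so there is no compounding of errors over layers or rounds.

## 4 Generalization to other sequence models

Reversibility is one source of pair samples. We give two others, with proofs in Appendix C. In both cases the output can be evaluated and sampled exactly in polynomial time.

### 4.1 Observable models with arbitrary transitions

Consider a time-inhomogeneous HMM with $k$ states and any initial law. Fix $\ell\in[n]$. Let $L_t$ be the matrix that maps the law of $S_{t+1}$ to the law of $(X_{t+1},\dots,X_{t+\ell})$.

**Assumption 2.** For some known $\gamma\in(0,1]$, we have $\|L_tf\|_1\ge\gamma\|f\|_1$ for all $f\in\mathbb R^k$ and $0\le t\le n-\ell$.

**Theorem 3.** *Under Assumption 2, $P$ can be learned to total variation error $\varepsilon$, with probability $1-\zeta$, using $\mathrm{poly}(k,q^\ell,n,1/\gamma,1/\varepsilon,\log(1/\zeta))$ independent samples and time.*

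Unlike [MR06, HKZ12], this permits singular transitions and arbitrarily rare states. Under conditions of this type, and in the more general setting with actions, [LCSJ22] obtains polynomial sample complexity and [GMR22] obtains quasi-polynomial time for $\ell=1$ and constant $\gamma$.

### 4.2 Low-rank distributions from pairs of completions

A distribution $P$ on $\Sigma^n$ has *rank at most $k$* if every matrix $(P(zw))_{z\in\Sigma^t,\,w\in\Sigma^{n-t}}$ has rank at most $k$. All HMMs with $k$ states have this property.

A *forked sample* is generated as follows. Draw $X\sim P$ and a uniform index $j\in\{0,\dots,n-1\}$. Then draw $X'$ from $P$ conditioned on beginning with $X_{\le j}$. The learner sees $(j,X,X')$.

**Theorem 4.** *Every distribution of rank at most $k$ can be learned to total variation error $\varepsilon$, with probability $1-\zeta$, using $\mathrm{poly}(k,q,n,1/\varepsilon,\log(1/\zeta))$ independent forked samples and time.*

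Liu and Moitra [LM25] learn the same class by choosing prefixes adaptively and requesting many continuations of each. In Theorem 4 the learner chooses nothing, and each prefix is continued only twice.

## 5 Other related work

**Spectral learning.** Operator representations of hidden processes underlie observable operator models [Jae00] and the algorithm of [HKZ12]. That algorithm multiplies estimated operators, and its guarantee depends on a smallest singular value. Statistical guarantees without such conditions are known for prediction [HJW24]. For the statistical side of latent recovery, see [PLRH26].

**Learning with queries.** Growing a set of tests until it is closed goes back to [Ang87, BBB+00]. The work [LM25] controls error growth by projections in relative entropy. The closest architecture to ours is that of [GLS25], for models of low logit rank with logit queries. It controls coefficients by a convex program over the whole prefix, and it enlarges a set of futures using an elliptical potential. Our determinant argument is the kernel form of that potential [SKKS10]. The new step here is to build the missing tests from dual residuals under the learner's own distribution, which removes the need for queries.

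**Reflection positivity.** The identity (Reflection) is classical. It is the basis of Osterwalder–Schrader reconstruction [OS73], and related symmetry is used in variational methods for molecular kinetics [NN13]. Positivity of even moment matrices plays a similar part in the implicit moment methods of [LL22, DK24].

**Denoisers and generative models.** Revealing coordinates in order and Gaussian diffusion are both stochastic localization schemes [Mon23], which is why the viewpoint of [MW23] carries over. The work [WC26] gives statistical guarantees for masked diffusion models on mixtures of hidden Markov trees. The work [GKL24] uses learned denoisers to learn Gaussian mixtures in quasi-polynomial time.

## 6 Discussions

**The boundary of hardness.** Proposition 1 uses chains with a strong preferred direction of motion. We do not know whether learning is tractable when the forward and backward flows across each edge agree within a constant factor. We also do not know this for reversible chains whose initial law has bounded density with respect to $\pi$.

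**Future directions.** It would be useful to reduce the degree of the polynomial and to tolerate a constant amount of misspecification. Another question is whether gradient training of a standard recurrent network finds features comparable to the residual tests.

## Appendix A Technical preliminaries

We write $f\otimes g$ for the operator $x\mapsto\langle g,x\rangle f$. Stability implies $\sum_{y\in\Sigma^t}\|u(y)\|\le K$. The choice of $\lambda$ gives $\lambda\le\min\{\delta,1/4\}$.

### A.1 Computing coordinates

**Lemma 2.** *For a list of $r$ tests, $\eta$-coordinates can be computed with probability $1-\zeta'$, using $\mathrm{poly}(r,1/\eta,\log(1/\zeta'))$ pair samples, runs of the tests, and operations.*

*Proof.* Let $G=H^*H$. Running two tests with independent randomness on a pair sample gives an unbiased estimate in $[-1,1]$ of an entry of $G$. By Hoeffding's inequality, averaging gives a symmetric $\hat G$ with $\|\hat G-G\|\le\eta^2/2$.

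Then $G\preceq\hat G+\frac{\eta^2}2I\preceq G+\eta^2I$. Let $\hat H$ be the square root of the middle matrix. Since the square root is operator monotone,
$$
G^{1/2}\preceq\hat H\preceq(G+\eta^2I)^{1/2}\preceq G^{1/2}+\eta I.
$$
In the polar decomposition $H=UG^{1/2}$, we can extend $U$ to an isometry on $\mathbb R^r$, because $\mathcal H_t$ is infinite-dimensional. Hence $\|H-U\hat H\|\le\eta$. ∎

### A.2 Detecting novel tests

Let $N_t$ be the operator $w\mapsto\sum_z\langle w,\Psi_t(z)\rangle u(z)$, so that $N_tw=[\langle w,\Psi_t\rangle]$.

**Lemma 3.** *Suppose that the coordinates in Step 2 are accurate. If $s_t\le2$, then $\|\Gamma_t^{-1/2}N_t\|\le3$. If $s_t>2$, then the appended test is novel.*

*Proof.* Drop the index $t$, and let $U$ be the isometry from Step 2. For a unit vector $w$, put
$$
\nu=\|\Gamma^{-1/2}Nw\|,\qquad\tilde\nu=|(\tilde F\tilde F^{\mathsf T}+\lambda^2I)^{-1/2}\tilde Nw|.
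$$
Then $\nu$ is the least value of $(|b|^2+\|g\|^2)^{1/2}$ subject to $Fb+\lambda g=Nw$. Likewise, $\tilde\nu$ is its least value subject to $U\tilde Fb+\lambda g=U\tilde Nw$.

Both $\|F-U\tilde F\|$ and $\|N-U\tilde N\|$ are at most $\lambda^2$. So a solution of either equation becomes a solution of the other after changing $g$ by at most $\lambda(1+|b|)$. It follows that
$$|\nu-\tilde\nu|\le\lambda(1+\min\{\nu,\tilde\nu\}).$$
Since $\lambda\le1/4$, the bound $\tilde\nu\le2$ implies $\nu\le3$, and $\nu\le1$ implies $\tilde\nu\le2$. ∎

### A.3 Counting novel tests

**Lemma 4.** *At most $r_\star$ novel tests can be appended in succession to a list $\Phi_t$.*

*Proof.* Let $f_1,\dots,f_r$ be their vectors, with Gram matrix $G$. By the matrix determinant lemma and novelty,
$$
\det(I+\lambda^{-2}G)=\prod_{j=1}^r\Big(1+\Big\langle f_j,\Big(\lambda^2I+\sum_{i<j}f_i\otimes f_i\Big)^{-1}f_j\Big\rangle\Big)\ge2^r .
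$$
Here we omitted the initial constant test from $\Gamma_t$, which only increases the inverse.

Take $V$ from Assumption 1 with $\alpha=\lambda/2$, so that $D=\dim V\le4K^2/\lambda^2$. Tests are bounded by $1$, so $\mathrm{dist}(f_j,V)\le\lambda/2$. Write $G=G_1+G_2$, where $G_1$ and $G_2$ are the Gram matrices of the projections onto $V$ and $V^\perp$. Then $G_1$ has rank at most $D$ and norm at most $r$, and $\mathrm{Tr}\,G_2\le r\lambda^2/4$.

Concavity of $\log\det$ and the inequality $\log(1+x)\le\sqrt x$ give
$$
r\log2\le\log\det(I+\lambda^{-2}G_1)+\lambda^{-2}\mathrm{Tr}\,G_2\le D\sqrt r/\lambda+r/4 .
$$
Since $\log2-1/4\ge2/5$, we get $\sqrt r\le10K^2\lambda^{-3}$. ∎

## Appendix B Proofs for Section 3

### B.1 Proof of Theorem 1

Fix a round in which all estimates are accurate. There are then isometries $U_t$ with
$$
\|F_t-U_t\hat F_t\|\le\lambda^2,\qquad\|B_{t,a}-U_t\hat B_{t,a}\|\le\lambda^2,\qquad|h_{t,a}-\hat h_{t,a}|\le\lambda^2. \tag{1}
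$$

#### Properties of the minimizer

The matrix $\hat B_{1,a}$ is a single column. It has norm at most $2$, since $B_{1,a}=u(a)$ is the vector of a test. Trying $b_1=\dots=b_m=0$ in (VI) shows that $J(y)\le4$. Hence the minimizer satisfies
$$
\sum_t|e_t|^2\le4,\qquad|b_t|\le2/\lambda,\qquad\sum_t|\bar e_t|^2\le4, \tag{2}
$$
where the last bound follows by convexity.

With $e_{m+1}=0$, the first-order conditions are
$$
p_t\hat F_t^{\mathsf T}e_t-\hat B_{t+1,y_{t+1}}^{\mathsf T}e_{t+1}=-\lambda^2b_t\qquad(1\le t\le m). \tag{3}
$$
Take the inner product of (3) with $b_t$ and sum over $t$. Using the definition of $e_t$ and $b_0=1$, we obtain
$$
J(y)=-\langle e_1,\hat B_{1,y_1}\rangle. \tag{4}
$$

#### The objective is small when the algorithm stops

Define $\mathcal J=\mathbb E_{Y\sim Q}\big[\frac1n\sum_{m=1}^nJ(Y_{\le m})\big]$.

**Lemma 5.** *If $\|\Gamma_t^{-1/2}N_t\|\le3$ for all $t\in[n]$, then $\mathcal J\le\delta^3$.*

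*Proof.* **Step 1: dual vectors.** For $y\in\Sigma^n$ and $z\in\Sigma^t$, set
$$
g_t(y)=p_tU_t\bar e_t(y)-T_{t+1,y_{t+1}}^*U_{t+1}\bar e_{t+1}(y),\qquad G_t(z)=\mathbb E_Q[g_t(Y)\mid Y_{\le t}=z].
$$
By (Residual), $G_t(z)=E_t\Psi_t(z)$ for the linear map
$$
E_t\big(x_0,(x_a)_{a\in\Sigma}\big)=2U_tx_0-2\sum_aT_{t+1,a}^*U_{t+1}x_a .
$$
Stability gives $\|E_t\|\le2+2K\le4K$, and so $\|G_t(z)\|\le4K$.

The right side of (3) has norm at most $2\lambda$. The left side vanishes for prefixes of length $m<t$. Averaging over $m$ gives
$$|p_t\hat F_t^{\mathsf T}\bar e_t-\hat B^{\mathsf T}_{t+1,y_{t+1}}\bar e_{t+1}|\le2\lambda.$$
Now $F_t^*T_{t+1,a}^*=B_{t+1,a}^*$, so (1) and (2) yield $|F_t^*g_t(y)|\le2\lambda+4\lambda^2\le6\lambda$. The same bound holds for the average $G_t(z)$. Therefore
$$
\|\Gamma_t^{1/2}G_t(z)\|=\big(|F_t^*G_t(z)|^2+\lambda^2\|G_t(z)\|^2\big)^{1/2}\le8K\lambda. \tag{5}
$$

**Step 2: a telescoping identity.** For every $y$ and $t$,
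$$
\frac{\langle g_t(y),u(y_{\le t})\rangle}{Q(y_{\le t})}=\frac{\langle U_t\bar e_t,u(y_{\le t})\rangle}{Q(y_{<t})}-\frac{\langle U_{t+1}\bar e_{t+1},u(y_{\le t+1})\rangle}{Q(y_{\le t})}.
$$
The sum over $t\in[n]$ equals $\langle U_1\bar e_1,u(y_1)\rangle$. By (1), (2) and (4), this is within $2\lambda^2$ of $-\frac1n\sum_mJ(y_{\le m})$. Taking expectations under $Q$ gives
$$
\mathcal J\le2\lambda^2+\sum_{t=1}^n\Big|\sum_{z\in\Sigma^t}\langle G_t(z),u(z)\rangle\Big|. \tag{6}
$$

**Step 3: bounding each term.** Fix $t$. Let $\Pi$ be the spectral projection of $\Gamma_t$ onto the interval $[0,\lambda]$. By (5), $\|(I-\Pi)G_t(z)\|\le8K\sqrt\lambda$. Hence
$$
\Big|\sum_z\langle G_t(z),(I-\Pi)u(z)\rangle\Big|\le8K^2\sqrt\lambda .
$$
The remaining sum $\sum_z\langle G_t(z),\Pi u(z)\rangle$ is the trace of the finite-rank operator
$$
M=\sum_z\Pi u(z)\otimes G_t(z)=\Pi N_tE_t^*.
$$
The hypothesis gives
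$$\|M\|\le\|\Pi\Gamma_t^{1/2}\|\,\|\Gamma_t^{-1/2}N_t\|\,\|E_t\|\le12K\sqrt\lambda.$$

Take $V$ from Assumption 1 with $\alpha=\lambda^{1/6}$, and let $D=\dim V\le K^2\lambda^{-1/3}$. Splitting each $u(z)$ along $V$ and $V^\perp$ gives $M=M_1+M_2$. Here $M_1$ has rank at most $D$, and $M_2$ has nuclear norm at most $4K\alpha$. Weyl's inequality for singular values gives $\sigma_{D+j}(M)\le\sigma_j(M_2)$. Thus
$$
|\mathrm{Tr}\,M|\le\sum_j\sigma_j(M)\le D\|M\|+4K\alpha\le16K^3\lambda^{1/6}.
$$
Substituting both bounds in (6), we conclude that $\mathcal J\le2\lambda^2+24nK^3\lambda^{1/6}\le30nK^3\lambda^{1/6}=\delta^3$. ∎

#### A small objective implies accuracy

**Lemma 6.** *If $\mathcal J\le\delta^3$, then (a), (b) and (c) of Theorem 1 hold.*

*Proof.* **(a)** By Markov's inequality, the probability is at most $n\mathcal J/\delta^2\le n\delta$.

**(b)** Let $y\in\Sigma^m$ be good, with minimizer $(b_t)$. By (1) and (2), the true residuals $\tilde e_t=p_tF_tb_t-B_{t,y_t}b_{t-1}$ satisfy $\|\tilde e_t\|\le\delta+4\lambda\le5\delta$.

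The vectors $v_t=Q(y_{\le t})F_tb_t$ obey
$$
v_0=u(\emptyset),\qquad v_t=T_{t,y_t}v_{t-1}+Q(y_{<t})\tilde e_t .
$$
Writing $v(y)=v_m=Q(y)F_mb(y)$, we obtain
$$
\|v(y)-u(y)\|\le5\delta\sum_{t=1}^mQ(y_{<t})\,\|T_{m,y_m}\cdots T_{t+1,y_{t+1}}\| .
$$
Sum the right side over all $y\in\Sigma^m$. For fixed $t$, the sums over $y_{<t}$, $y_t$ and $y_{>t}$ contribute factors of at most $1$, $q$ and $K$. This proves (b).

**(c)** Let $m<n$. For $y\in\Sigma^m$, put $\rho(ya)=Q(y)\max\{\langle\hat h_{m+1,a},b(y)\rangle,\lambda^2\}$. We have
$$Q(y)\langle h_{m+1,a},b(y)\rangle=\langle\omega_{m+1},T_{m+1,a}v(y)\rangle,\qquad P(ya)=\langle\omega_{m+1},T_{m+1,a}u(y)\rangle\ge0.$$
Therefore, by (1) and (2),
$$
|\rho(ya)-P(ya)|\le(\lambda^2+2\lambda)Q(y)+K\|T_{m+1,a}\|\,\|v(y)-u(y)\|.
$$
By (b), the sum over $a$ and good $y$ is at most $3q\delta+5nqK^3\delta\le8nqK^3\delta$.

For nonnegative vectors $\rho\ne0$ and $p$, the triangle inequality gives
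$$
\Big\|\frac{\|p\|_1}{\|\rho\|_1}\rho-p\Big\|_1\le2\|\rho-p\|_1. \tag{7}
$$
Since $Q(\cdot\mid y)$ is the normalization of $\rho(y\,\cdot)$, it follows that
$$
\sum_{y\in\Sigma^m\text{ good}}P(y)\,\mathrm{TV}\big(P(\cdot\mid y),Q(\cdot\mid y)\big)\le8nqK^3\delta .
$$

Generate $X\sim P$ and $Y\sim Q$ one symbol at a time, using a maximal coupling while they agree. If $X\ne Y$, then either $Y$ has a prefix that is not good, or the first disagreement follows a good common prefix. A given word $y$ is a common prefix with probability at most $P(y)$. Hence $\mathrm{TV}(P,Q)\le n\delta+8n^2qK^3\delta\le9n^2qK^3\delta$. ∎

#### Completing the proof

There are at most $nr_\star+1$ rounds, so all lists and matrices have polynomial size. Each test runs in polynomial time, since it only solves instances of (VI) with stored weights. By Lemma 2, Hoeffding's inequality and a union bound, polynomially many samples make all estimates accurate with probability $1-\zeta$. The bounds apply conditionally on earlier steps because the data are fresh.

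On this event, each round that does not return appends a novel test, by Lemma 3. By Lemma 4, there are at most $nr_\star$ such rounds. The algorithm therefore returns, and Lemmas 3, 5 and 6 apply to its output. ∎

### B.2 Proof of Lemma 1

Let $O_a$ be multiplication by $o_a$ on $L^2(\pi)$. The operators $A$ and $O_a$ are self-adjoint contractions, with $A1=1$ and $\sum_aO_a=I$. The hidden path has density $\prod_i\kappa(s_i,s_{i+1})$ with respect to the product of copies of $\pi$. Hence, for every length $t$,
$$
P(x_1\cdots x_t)=\langle1,O_{x_t}AO_{x_{t-1}}\cdots AO_{x_1}1\rangle. \tag{8}
$$
So $T_{t,a}=AO_a$ and $u(\emptyset)=\omega_t=1$ form an operator model.

**Pair samples.** Write $z^{\mathsf R}$ for the reversal of $z$. By (8) and self-adjointness, $P(y\,a\,z^{\mathsf R})=\langle u(z),O_au(y)\rangle$. Summing over $a$ gives (Reflection), which is (Pair) with $\xi=1$.

**Stability.** Let $\kappa_s=\kappa(s,\cdot)\in L^2(\pi)$, so that $\mathbb E\|\kappa_{S_t}\|^2\le k$. Note that $k\ge1$. For a word $x$ of length $j\ge2$, comparing kernels shows that
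$$
AO_{x_j}\cdots AO_{x_2}A=\mathbb E\big[1\{X_2=x_2,\dots,X_j=x_j\}\ \kappa_{S_j}\otimes\kappa_{S_2}\big].
$$
Multiply on the right by $O_{x_1}$, take norms, and sum over $x$. By Cauchy–Schwarz, the result is at most $q\,\mathbb E[\|\kappa_{S_j}\|\,\|\kappa_{S_2}\|]\le qk$. For $j=1$, the sum is at most $q$.

**Approximate dimension.** For $t\ge1$, we have $u(y)=\mathbb E[1\{X_{\le t}=y\}\kappa_{S_t}]$. Thus $\sum_{y\in\Sigma^t}\|u(y)\|\le\sqrt k$, and this also holds for $t=0$.

Let $V$ be spanned by the eigenvectors of $A$ whose eigenvalues exceed $\theta=\alpha/(q\sqrt k)$ in modulus. Then $\dim V\le k/\theta^2=(qk/\alpha)^2$. Since $u(ya)=AO_au(y)$, we have $\mathrm{dist}(u(ya),V)\le\theta\|u(y)\|$. The sum over $y$ and $a$ is at most $\theta q\sqrt k=\alpha$. ∎

### B.3 Proof of Theorem 2

For $n\le2$, the empirical distribution suffices. Otherwise set
$$m=\lfloor(n-1)/2\rfloor,\qquad K=qk,\qquad\delta=\varepsilon/(40n^2q^3K^3).$$
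By Lemma 1, Theorem 1 applies to the law of the first $m$ symbols. Run Algorithm 1 on this law with failure probability $\zeta/2$. Let $\varphi_1,\dots,\varphi_r$ be the returned list $\Phi_m$, and let $v(y)=Q(y)F_mb(y)$.

**Joining the halves.** Write $x\in\Sigma^n$ as $y\,w\,z^{\mathsf R}$, where $y,z\in\Sigma^m$ and $w$ has length $1$ or $2$. By (8),
$$
P(x)=\langle u(z),D_wu(y)\rangle,
$$
where $D_w$ is $O_{w_1}$ or $O_{w_2}AO_{w_1}$, respectively. In both cases $\|D_w\|\le1$. The matrix $\Theta_w=F_m^*D_wF_m$ has entries
$$
(\Theta_w)_{ij}=\mathbb E\big[\varphi_i(X_n,\dots,X_{n-m+1})\,1\{(X_{m+1},\dots,X_{n-m})=w\}\,\varphi_j(X_1,\dots,X_m)\big].
$$
With probability $1-\zeta/2$, polynomially many fresh samples give estimates with $\|\hat\Theta_w-\Theta_w\|\le\lambda^2\delta$ for all $w$. Define
$$
f(x)=Q(y)Q(z)\,\max\{b(z)^{\mathsf T}\hat\Theta_wb(y),0\}\;1\{y\text{ and }z\text{ are good}\}.
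$$
This function can be evaluated in polynomial time.

**Accuracy.** If $y$ and $z$ are good, then (2) gives
$$
|f(x)-P(x)|\le\|v(z)-u(z)\|\,\|v(y)\|+\|u(z)\|\,\|v(y)-u(y)\|+4\delta Q(y)Q(z).
$$
By Theorem 1(b), the errors $\|v(y)-u(y)\|$ sum over good words to at most $5nqK\delta\le K$. Hence $\sum_{y\text{ good}}\|v(y)\|\le2K$. Summing the display over $w$ and good $y,z$ gives at most
$$q^2(15nqK^2\delta+4\delta)\le19nq^3K^2\delta.$$

Under $P$, the words $y$ and $z$ have the same law, by reversibility. By Theorem 1(a) and (c), each fails to be good with probability at most $10n^2qK^3\delta$. Altogether, $\|f-P\|_1\le39n^2q^3K^3\delta\le\varepsilon$. Then (7) gives $\mathrm{TV}(P,\hat P)\le\varepsilon$.

**Sampling.** Since $\|\Theta_w\|\le r$, the ratio $f(x)/(Q(y)Q(z))$ is at most $R=4(r+1)/\lambda^2$. Draw $y,z\sim Q$ independently and $w$ uniformly. Accept $x$ with probability $f(x)/(RQ(y)Q(z))$. An accepted word has law $\hat P$, and the acceptance probability is $\|f\|_1/(Rq^{n-2m})\ge1/(2Rq^2)$. ∎

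### B.4 Proof of Proposition 1

Let $\mu_t$ be the law of $S_t$, and let $A_t$ be the transition matrix at time $t$. Both constructions use states $(t,s)$ with the emission law of state $s$ at time $t$.

(a) Move from layer $t<n$ to layer $t+1$ using $A_t$. From layer $n$, move to layer $1$ with a fresh draw from $\mu_1$. Emit the layer number along with each symbol. The law $\pi(t,s)=\mu_t(s)/n$ is stationary. A trajectory of length $n$ is a window in the concatenation of two independent samples of $P$, starting at a uniform position in the first. Both claims follow.

(b) Discard the states with $\mu_t(s)=0$, and let $\beta=2^n$. Join $(t,s)$ to $(t+1,s')$ by an undirected edge of weight $\beta^t\mu_t(s)A_t(s,s')$. The random walk on this graph is reversible.

At a state $(t,s)$ with $t<n$, the forward edges have total weight $\beta^t\mu_t(s)$. The backward edges have total weight at most $\beta^{t-1}\mu_t(s)$. So the walk steps backward with probability at most $1/\beta$, and otherwise it follows $A_t$. Started from $\mu_1$ in layer $1$, it can be coupled to agree with the original chain except with probability $n/\beta$. ∎

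## Appendix C Proofs for Section 4

In each case we verify Assumption 1 and apply Theorem 1(c) with $\delta=\varepsilon/(9n^2qK^3)$.

### C.1 Proof of Theorem 3

Let $\ell_t=\min\{\ell,n-t\}$. For every $t\le n$, let $L_t$ map the law of $S_{t+1}$ to the law of the next $\ell_t$ symbols, where $S_{n+1}=S_n$. Give $\mathcal H_t=\mathbb R^{\Sigma^{\ell_t}}$ the Euclidean norm. Let $u(y)=(P(yw))_{w\in\Sigma^{\ell_t}}$, and let $\omega_t$ be the all-ones vector.

Put $W_{t,a}(s',s)=\mathbb P(X_t=a,S_{t+1}=s'\mid S_t=s)$. Define the operators as follows, with $L^+$ denoting the pseudoinverse.

- If $t-1\le n-\ell$, let $T_{t,a}=L_tW_{t,a}L_{t-1}^+$.
- Otherwise, let $(T_{t,a}f)(w)=f(aw)$.

In both cases $T_{t,a}L_{t-1}=L_tW_{t,a}$. Also $u(y)=L_t\,\mathbb P(X_{\le t}=y,S_{t+1}=\cdot)$. So this is an operator model, and its messages at each length span at most $k$ dimensions.

For $s\le n-\ell$, we have
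$$T_{t,x_t}\cdots T_{s+1,x_{s+1}}=L_tW_{t,x_t}\cdots W_{s+1,x_{s+1}}L_s^+.$$
Here $\|L_t\|_{1\to2}\le1$, and Assumption 2 gives $\|L_s^+\|_{2\to1}\le q^{\ell/2}/\gamma$. The $1\to1$ norm of the middle product is the largest probability of emitting $x$ from a single state, and these norms sum over $x$ to at most $k$. For $s>n-\ell$, there are at most $q^\ell$ products, each of norm at most $1$. Finally, $\|u(\emptyset)\|\le1$ and $\|\omega_t\|\le q^{\ell/2}$. Thus parts 1 and 2 of Assumption 1 hold with $K=kq^\ell/\gamma$.

For a pair sample, draw independent $X,X'\sim P$ and take their prefixes of length $t$. Let $\xi$ be the indicator that their next $\ell_t$ symbols agree. The left side of (Pair) is then $\sum_wP(zw)P(z'w)=\langle u(z),u(z')\rangle$. ∎

### C.2 Proof of Theorem 4

Reverse the order of all words, which preserves the rank. A forked sample then consists of a uniform $t\in[n]$ and two prefixes $Z,Z'\in\Sigma^t$ that are independent given a common suffix $X_{>t}$. Define
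$$
u(z)=\mathbb P(X_{\le t}=z\mid X_{>t}),\qquad\mathcal H_t=\mathrm{span}\{u(z):z\in\Sigma^t\}\subseteq L^2(P).
$$
The rank assumption gives $\dim\mathcal H_t\le k$. The triple $(Z,Z',1)$ is a pair sample, and a prescribed length $t$ appears once in $n$ draws on average. A Chernoff bound shows that polynomially many forked samples supply all the pair samples that are needed.

Set $u(\emptyset)=\omega_t=1$ and $T_{t,a}f=\mathbb E[f\,1\{X_t=a\}\mid X_{>t}]$. The tower property gives $T_{t,a}u(z)=u(za)$. So $T_{t,a}$ maps $\mathcal H_{t-1}$ into $\mathcal H_t$, and we have an operator model.

For $s<t$, choose orthonormal bases $(f_i)$ of $\mathcal H_s$ and $(g_j)$ of $\mathcal H_t$. The operator norm of a matrix is at most the sum of the absolute values of its entries. Hence
$$
\sum_x\|T_{t,x_t}\cdots T_{s+1,x_{s+1}}\|\le\sum_{i,j}\sum_x\big|\mathbb E[f_ig_j1\{(X_{s+1},\dots,X_t)=x\}]\big|\le\sum_{i,j}\mathbb E|f_ig_j|\le k^2 .
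$$
So Assumption 1 holds with $K=k^2$. Reversing the words produced by Algorithm 1 completes the proof. ∎
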